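\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\tr}{{\mathsf T}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sparse}{Sparse}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\off}{off}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{\LARGE\bf On the Limits of Convex Design of Distributed Controllers for Fully Actuated Mesh Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast convex restrictions of the static distributed $\mathcal H_2$ problem can approach the centralized optimum as the communication radius $r$ grows. The plants are periodic meshes, large compared with $r$, of scalar, fully actuated and symmetrically coupled nodes. A restriction is any convex set of the usual variables $(X,Y)$ on which the gain $YX^{-1}$ has radius $r$, and it is judged by the cost that it certifies. The best controller of radius $r$ has a relative loss that is exponentially small in $r$. We prove that the separable Lyapunov functions of Furieri, Zheng, Papachristodoulou and Kamgarpour lose $\Theta(1/r)$ in the worst case, even if both sparsity patterns are optimized for the plant. For networks of identical nodes and links, we construct a restriction with the same number of variables that loses $O(1/r^2)$, and we show that no convex restriction has a better order on both of two generic such plants. When the coefficients may vary across the mesh, every convex restriction loses $\Omega(1/(r\log^2 r))$ on some plant. For that class, separable Lyapunov functions are therefore optimal among plant-independent restrictions, up to logarithmic factors.
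\end{abstract}

\section{Introduction}
In a large network, each actuator can usually measure only the states within some distance $r$. In principle this costs little. Optimal centralized gains decay in space \cite{bamieh,motee}, and Shin et al.\ \cite{shin} proved, for a broad class of discrete-time networks, that truncating the optimal gain at radius $r$ causes a loss that is exponentially small in $r$. Optimizing over structured gains is nevertheless difficult in general. Even stabilization by static output feedback is NP-hard \cite{lofberg,ahmadi}.

A standard remedy is to write the gain as $K=YX^{-1}$, where $X^{-1}$ is a Lyapunov matrix, and to confine $(X,Y)$ to a convex set on which $K$ is automatically sparse. The classical choice takes $X$ diagonal or block-diagonal \cite{geromel,zheng}. Furieri, Zheng, Papachristodoulou and Kamgarpour \cite{furieri} determined all pairs of sparsity patterns for $Y$ and $X$ that force $K$ to be sparse, a property they call \emph{sparsity invariance}, and showed that these pairs correspond to separable Lyapunov functions. On a mesh network they observed that giving up some measurements in exchange for larger Lyapunov blocks can improve performance. They left open the joint choice of the two patterns; see also \cite{furieri2}.

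Later work has enlarged the set of available conditions by means of slack variables \cite{ferrante,miller} and clique-wise decompositions \cite{fushimi}. Closest to our question, Lee \cite{lee} characterized the subspaces of gains and of Lyapunov matrices for which the set of all pairs $(X,KX)$ is convex. These results describe which constraints are convex. To our knowledge, none of them bounds from below the loss of all convex restrictions as a function of the radius, and the rate achieved by sparsity invariance itself was not known.

We determine these rates, in one case up to logarithmic factors, for periodic meshes of scalar, fully actuated nodes with symmetric coupling. First, Section~\ref{se:separable} shows that the best sparsity-invariant restriction has a worst-case loss of order $1/r$. Second, Section~\ref{se:lapped} shows that a Lyapunov function that is separable in overlapping coordinates reduces the loss to order $1/r^2$ when all nodes and links are identical. Third, Section~\ref{se:lower} gives two lower bounds for arbitrary convex sets of pairs $(X,Y)$, with no assumption of sparsity or separability on either factor. For $r\ge16$ and a mesh whose side is at least a sufficiently large multiple of $r$, the worst-case relative losses are as follows.
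\begin{center}
\begin{tabular}{l|c|c}
 & identical nodes and links & arbitrary coefficients\\ \hline
sparsity invariance, optimized for the plant & $\Theta(1/r)$ & $\Theta(1/r)$\\
best convex restriction for the whole class & $\Theta(1/r^2)$ & $\Omega(1/(r\log^2r))$ and $O(1/r)$\\
best controller of radius $r$ & $O(e^{-cr})$ & $O(e^{-cr})$
\end{tabular}
\end{center}
The last row is the known decay phenomenon and is included for comparison. The lower bounds concern the optimal value of the convex program, that is, the performance it certifies. The controller it returns may perform better than this value. Conditions that recover the gain by a formula other than $YX^{-1}$, as in \cite{ferrante,miller,fushimi}, are outside our scope.

\section{Preliminaries}
This section fixes the notation and the class of plants, and defines the loss of a convex restriction.

\subsection{Notation and sparsity structures}
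We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the standard basis vectors. As in \cite{furieri}, $\Sparse(S)$ is the space of matrices that vanish wherever the binary matrix $S$ does, products of patterns are Boolean, and patterns are compared entrywise. The graph with symmetric adjacency pattern $R$ is $\mathcal G(R)$.

Fix a dimension $d\ge1$. The mesh of side $N\ge5$ has node set $\mathcal V=(\mathbb Z/N\mathbb Z)^d$, and $n=N^d$. Two nodes are neighbours if they differ in exactly one coordinate, and by $\pm1$. The adjacency matrix of the mesh is $M$, and $v=(1,0,\dots,0)$. The distance between two nodes is the largest of the cyclic distances between their coordinates. The pattern $S_r$ has $(S_r)_{jk}=1$ exactly when $j$ and $k$ are at distance at most $r$. We write $a\lesssim b$ or $b\gtrsim a$ if $a\le Cb$ for a constant $C$ that depends only on $d$.

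We often need to say that a matrix is small except on a subspace of low dimension. For a real or complex matrix $E$ with singular values $\sigma_j$, let
\begin{equation}\label{eq:rho}
\rho(E)=\sum_j\min\{\sigma_j^2,1\}=\min\{\|F\|_F^2+\rank L:\ E=F+L\}.
\end{equation}
The second equality follows from the Eckart--Young theorem. If $E$ is real, or real symmetric, the minimizers can be taken to be so too. By \eqref{eq:rho}, $\rho$ does not increase on passing to a submatrix, and
\begin{gather*}
\rho(E+E')\le2\rho(E)+2\rho(E'),\qquad \rho(PEQ)\le\max\{1,\|P\|^2\|Q\|^2\}\,\rho(E),\\
\|E\|_F^2\le\max\{1,\|E\|^2\}\,\rho(E).
\end{gather*}

\subsection{Problem statement}
We consider the plant and controller
\[
\dot x=Ax+u+w,\qquad z=\begin{bmatrix}x\\u\end{bmatrix},\qquad u=Kx,\quad K\in\Sparse(S_r),
\]
where $x,u,w\in\mathbb R^{\mathcal V}$. The cost is the squared $\mathcal H_2$ norm from $w$ to $z$. The matrix $A$ belongs to one of the classes
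\begin{align*}
\mathcal A&=\{A=A^\tr\in\Sparse(I+M):\ |A_{jk}|\le1\text{ for all }j,k\},\\
\mathcal A_0&=\{aI+\alpha M:\ |a|\le1,\ |\alpha|\le1\}\subset\mathcal A .
\end{align*}
We call the plants in $\mathcal A_0$ \emph{homogeneous}. A pair $(X,Y)$ of real matrices is \emph{feasible} for $A$ if
\begin{equation}\label{eq:lmi}
X\succ0,\qquad W:=-(AX+XA+Y+Y^\tr+I)\succeq0 .
\end{equation}
In that case $K=YX^{-1}$ is stabilizing, and its cost is at most \cite{boyd}
\[
J(X,Y)=\Tr X+\Tr(YX^{-1}Y^\tr).
\]
The centralized optimum is explicit. Define
\[
\Omega=(I+A^2)^{1/2},\quad \Lambda=A+\Omega,\quad K^\star=-\Lambda,\quad X^\star=\tfrac12\Omega^{-1},\quad Y^\star=K^\star X^\star,\quad J^\star=\Tr\Lambda .
\]
Since $\|A\|\le2d+1$, with $\tau=1/(8d+8)$ we have
\begin{equation}\label{eq:bounds}
2\tau I\preceq X^\star\preceq\tfrac12I,\qquad (4d+3)^{-1}I\preceq\Lambda\preceq(4d+3)I .
\end{equation}

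\begin{lemma}\label{le:identity}
Let $A\in\mathcal A$.
\begin{enumerate}
\item Every feasible pair satisfies $J(X,Y)-J^\star=\Tr(\Lambda W)+\|(K-K^\star)X^{1/2}\|_F^2$.
\item For every $\Omega_0\succ0$, the pair $X=\frac12\Omega_0^{-1}$, $Y=-AX-\frac12I$ is feasible, has gain $-A-\Omega_0$, and satisfies $J(X,Y)-J^\star\le\|X\|\,\|\Omega-\Omega_0\|_F^2$.
\item If $\Omega_0=(I+A_0^2)^{1/2}$ for a symmetric $A_0$, the last bound is at most $\frac12\|A-A_0\|_F^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The right-hand side in 1) expands to $\Tr(KXK^\tr)+\Tr((\Lambda^2-2\Lambda A)X)-\Tr\Lambda$, and $\Lambda^2-2\Lambda A=I$. In 2) we have $W=0$ and $K-K^\star=\Omega-\Omega_0$. For 3), note that $\|X\|\le\frac12$. If $(\lambda_j,p_j)$ and $(\mu_k,q_k)$ are orthonormal eigensystems of $A$ and $A_0$, then $\|f(A)-f(A_0)\|_F^2=\sum_{j,k}(f(\lambda_j)-f(\mu_k))^2(p_j^\tr q_k)^2$. The claim follows because $f(t)=\sqrt{1+t^2}$ is $1$-Lipschitz.
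\end{proof}

Thus $J^\star$ is the optimal centralized cost. The lemma also gives the last row of the table. By Bernstein's theorem on analytic functions \cite[Theorem~8.2]{trefethen}, some polynomial $q$ of degree $r$ approximates $\sqrt{1+t^2}$ on $[-2d-1,2d+1]$ with error $\delta=O(e^{-cr})$, where $c>0$ depends only on $d$. Once $\delta\le\frac12$, the choice $\Omega_0=q(A)$ gives a gain in $\Sparse(S_r)$ with $J-J^\star\le n\delta^2$.

\subsection{Convex restrictions and their gap}
\begin{definition}
A \emph{convex restriction of radius $r$} is a convex set $\mathcal C$ of pairs $(X,Y)$, all of which satisfy $X\succ0$ and $YX^{-1}\in\Sparse(S_r)$. Its gap on the plant $A$ is
\[
\gap(\mathcal C,A)=\frac1n\Big(\inf\{J(X,Y):\ (X,Y)\in\mathcal C\text{ is feasible for }A\}-J^\star\Big)\in[0,\infty].
\]
\end{definition}
By \eqref{eq:bounds}, $J^\star$ is of order $n$, so the gap is the relative loss up to constants. We do not require $\mathcal C$ to have an efficient description.

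For binary matrices $T$ and $R=R^\tr\ge I$, let
\[
\mathcal C_{T,R}=\{(X,Y):\ X\succ0,\ X\in\Sparse(R),\ Y\in\Sparse(T)\}.
\]
By \cite[Theorem~1]{furieri}, the pair $(T,R)$ is \emph{sparsity invariant} for $S_r$ exactly when $TR^{n-1}\le S_r$, and $\mathcal C_{T,R}$ is then a convex restriction of radius $r$. Minimizing $J$ over its feasible pairs is problem $\mathcal P_{T,R}$ of \cite{furieri}. That paper requires $W\succ0$. This does not change the infimum over a cone, because feasible pairs can be scaled by $1+\varepsilon$.

We study two questions:
\begin{enumerate}
\item how small can the gap be made by choosing $T$ and $R$?
\item how much smaller can it be made by any other convex restriction?
\end{enumerate}
For a single plant the second question is trivial, since $\mathcal C$ could consist of the solution alone. We therefore ask it for restrictions that serve at least two plants.

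\section{The Gap of Separable Lyapunov Functions}\label{se:separable}
In this section we answer question 1).

\begin{theorem}\label{th:separable}
The following statements hold.
\begin{enumerate}
\item Let $r\ge16$ and $N\ge r$. There is a pair $(T,R)$, sparsity invariant for $S_r$, such that $\gap(\mathcal C_{T,R},A)\lesssim1/r$ for all $A\in\mathcal A$.
\item Let $r\ge1$, $N\ge4r+4$ and $A=aI+\alpha M\in\mathcal A_0$. Every pair $(T,R)$ that is sparsity invariant for $S_r$ satisfies $\gap(\mathcal C_{T,R},A)\gtrsim\alpha^4/r$.
\end{enumerate}
\end{theorem}

The pair in 1) comes from a fixed tiling by boxes. Hence, on a homogeneous mesh with a given nonzero coupling, the joint optimization of $T$ and $R$ proposed in \cite{furieri} can gain only a constant factor over this tiling.

\subsection{Upper bound from a tiling by boxes}
Let $r\ge16$, $N\ge r$ and $h=\lfloor r/8\rfloor$. Cut the cycle $\mathbb Z/N\mathbb Z$ into $\lfloor N/(2h)\rfloor$ arcs, each with at least $2h$ and fewer than $4h$ nodes. A \emph{box} is a product of $d$ arcs. Let $(R_h)_{jk}=1$ exactly when $j$ and $k$ lie in the same box, and let $T_h=S_{2h}R_h$. Then $T_hR_h^{n-1}=T_h\le S_{6h}$. We write $\off(E)$ for the matrix that keeps only those entries of $E$ that link different boxes.

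For later use we allow a change of coordinates. Given an orthogonal $U\in\Sparse(S_{2h-1})$, define
\[
\mathcal C_U=\{(U\hat XU^\tr,\ \hat YU^\tr):\ (\hat X,\hat Y)\in\mathcal C_{T_h,R_h}\}.
\]

\begin{lemma}\label{le:upper}
The set $\mathcal C_U$ is a convex restriction of radius $r$, and $\gap(\mathcal C_U,A)\le\|\off(U^\tr AU)\|_F^2/(2n)$ for all $A\in\mathcal A$.
\end{lemma}
\begin{proof}
The set is convex, and its gains $\hat Y\hat X^{-1}U^\tr$ lie in $\Sparse(S_{8h})$. Let $\hat A=U^\tr AU-\off(U^\tr AU)$, and apply Lemma~\ref{le:identity} with $A_0=U\hat AU^\tr$. The resulting pair belongs to $\mathcal C_U$, because $\hat X=\frac12(I+\hat A^2)^{-1/2}\in\Sparse(R_h)$ and $\hat Y=YU=-AU\hat X-\frac12U\in\Sparse(T_h)$.
\end{proof}

At most $dn/(2h)$ edges of the mesh join different boxes. Taking $U=I$ therefore gives a gap of at most $d/(2h)$, which proves statement 1) of Theorem~\ref{th:separable}.

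\subsection{Lower bound for all sparsity-invariant pairs}
All our lower bounds use the next two lemmas. The first shows that a nearly optimal pair is close to the centralized one, in the sense of $\rho$.

\begin{lemma}\label{le:close}
Let $(X,Y)$ be feasible for $A\in\mathcal A$, with $J(X,Y)-J^\star\le g$. There is a symmetric $\tilde X$ such that
\[
\tau I\preceq\tilde X\preceq I,\qquad\rank(X-\tilde X)\lesssim g,\qquad\|\tilde X-X^\star\|_F^2\lesssim g .
\]
Moreover, $\rho(X-X^\star)+\rho(K-K^\star)+\rho(Y-Y^\star)\lesssim g$.
\end{lemma}
\begin{proof}
Let $E=(K-K^\star)X^{1/2}$ and $\Delta=X-X^\star$. Lemma~\ref{le:identity} and \eqref{eq:bounds} give $\|E\|_F^2+\Tr W\lesssim g$. Substituting $Y=-\Lambda X+EX^{1/2}$ into \eqref{eq:lmi} yields
\begin{equation}\label{eq:delta}
\Omega\Delta+\Delta\Omega=EX^{1/2}+X^{1/2}E^\tr+W .
\end{equation}
Obtain $\Xi$ from $\Delta$ by clipping its eigenvalues $\delta_j$ to $[-1,1]$, and let $\nu=\Tr(\Xi\Delta)=\sum_j\min\{\delta_j^2,|\delta_j|\}$. Then $\|X^{1/2}\Xi\|_F^2=\Tr(\Xi^2X^\star)+\Tr(\Xi^2\Delta)\le2\nu$. Multiply \eqref{eq:delta} by $\Xi$ and take traces. Since $\Omega\succeq I$ and $\Xi\Delta\succeq0$, we get
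\[
2\nu\le2\sqrt{2\nu}\,\|E\|_F+\Tr W\le\nu+2\|E\|_F^2+\Tr W,
\]
so $\nu\lesssim g$.

Let $\tilde X=X^\star+\Delta'$, where $\Delta'$ keeps the eigenvalues of $\Delta$ of modulus at most $\tau$ and sets the others to zero. Then $\tau I\preceq\tilde X\preceq I$, $\|\Delta'\|_F^2\le\nu$ and $\rank(X-\tilde X)\le\nu/\tau^2$. It follows that $X$ has at most $\nu/\tau^2$ eigenvalues below $\tau$. So $X^{-1/2}$ is the sum of a matrix of norm at most $\tau^{-1/2}$ and a matrix of rank $\lesssim g$. The remaining claims follow from
\[
K-K^\star=EX^{-1/2},\qquad Y-Y^\star=(K-K^\star)\tilde X+K^\star(\tilde X-X^\star)+K(X-\tilde X).\qedhere
\]
\end{proof}

\begin{lemma}\label{le:far}
Partition $\mathcal V$ into groups, and fix a symmetric relation under which each group is close to itself and to at most two others. Call a pair of nodes far if their groups are not close. If $Z_{jk}=0$ for all far pairs, then every matrix $Z^\star$ satisfies
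\[
\sum_{(j,k)\text{ far}}|Z^\star_{jk}|^2\le16\max\{1,\|Z^\star\|^2\}\,\rho(Z-Z^\star).
\]
\end{lemma}
\begin{proof}
Colour the groups red or blue, independently and uniformly. Let $\mathcal I$ be the union of the red groups, and $\mathcal J$ the union of the groups that are close only to blue groups. The submatrix $Z_{\mathcal I\mathcal J}$ vanishes, so $\|Z^\star_{\mathcal I\mathcal J}\|_F^2\le\max\{1,\|Z^\star\|^2\}\rho(Z-Z^\star)$. Each far pair lies in $\mathcal I\times\mathcal J$ with probability at least $1/16$. Take expectations.
\end{proof}

\begin{proof}[Proof of statement 2) of Theorem~\ref{th:separable}]
Let $(X,Y)\in\mathcal C_{T,R}$ be feasible, and let $g=J(X,Y)-J^\star$. The matrix $X$ is block-diagonal with respect to the connected components of $\mathcal G(R)$. Call a component \emph{small} if all its nodes are within distance $r$ of one node of the mesh. Let $n_0$ be the number of nodes in the other components.

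If $T_{jk}=1$, then $TR^{n-1}\le S_r$ implies that the component of $k$ is small. Hence $K$ has at least $n_0$ zero columns. By \eqref{eq:bounds}, the corresponding $n\times n_0$ submatrix of $K-K^\star$ has all singular values at least $1/(4d+3)$. Lemma~\ref{le:close} gives $n_0\lesssim g$.

Let $n_1$ be the number of nodes $k$ such that $k$ and $k+2v$ lie in different components. If $j$ lies in a small component, then $j+(2r+2)v$ lies outside it. So one of the nodes $j+2tv$, $0\le t\le r$, is counted by $n_1$. This shows that $n-n_0\le(r+1)n_1$.

The matrix $X^{-2}$ is block-diagonal, while $(X^\star)^{-2}=4(I+A^2)$ has the entry $4\alpha^2$ in every position $(k,k+2v)$. By Lemma~\ref{le:close}, $\rank(X^{-2}-\tilde X^{-2})\lesssim g$ and $\|\tilde X^{-2}-(X^\star)^{-2}\|_F^2\lesssim g$. Apply Lemma~\ref{le:far} with the components as groups, each close only to itself. This gives $\alpha^4n_1\lesssim g$. Altogether, $\alpha^4n\le n_0+(r+1)\alpha^4n_1\lesssim rg$.
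\end{proof}

\section{Lapped Lyapunov Functions}\label{se:lapped}
The loss in Theorem~\ref{th:separable} comes from the edges that are cut between components. On a homogeneous mesh each cut can be spread over a layer of width $2h$. We use the folding rotations of lapped orthogonal transforms and local cosine bases, due to Malvar \cite{malvar} and to Coifman and Meyer \cite{coifman}. Slowly varying rotations play a similar role in Berg's work on weighted shifts \cite{berg}. Changes of coordinates have also long been combined with structured Lyapunov matrices, for instance in \cite{crusius}. What we add is the use of these particular coordinates for controller design, and the resulting rate.

At each cut between two arcs of the cycle, let $t^+$ and $t^-$ be the $t$-th nodes to the right and to the left of the cut, for $1\le t\le h$. These $2h$ nodes form the \emph{window} of the cut. Different windows are disjoint. Define an orthogonal $N\times N$ matrix $U_1$ by
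\[
U_1e_{t^+}=\cos\theta_t\,e_{t^+}+\sin\theta_t\,e_{t^-},\qquad
U_1e_{t^-}=-\sin\theta_t\,e_{t^+}+\cos\theta_t\,e_{t^-},\qquad
\theta_t=\frac\pi4\cdot\frac{h-t}{h-1},
\]
and by $U_1e_j=e_j$ outside the windows. Let $U=U_1\otimes\dots\otimes U_1$, with $d$ factors. Then $U\in\Sparse(S_{2h-1})$.

\begin{theorem}\label{th:lapped}
Let $r\ge16$, $N\ge r$ and $h=\lfloor r/8\rfloor$. The convex restriction $\mathcal C_U$ has radius $r$, and for every $A=aI+\alpha M\in\mathcal A_0$,
\[
\gap(\mathcal C_U,A)\le\frac{\pi^2d\,\alpha^2}{16\,h(h-1)}\lesssim\frac1{r^2}.
\]
\end{theorem}
\begin{proof}
Let $M_1$ be the adjacency matrix of the cycle, and let $\hat M_1=U_1^\tr M_1U_1$. Since $\theta_h=0$, an edge that is not contained in a window joins two nodes of one arc on which $U_1$ acts as the identity. Such edges do not contribute to $\off(\hat M_1)$.

Within a window, the entry $(s^-,t^+)$ of $\hat M_1$ equals $\sin(\theta_t-\theta_s)$ if $|s-t|=1$. It equals $\cos2\theta_1=0$ if $s=t=1$, and it is zero in all other cases. Counting transposed entries, each window contributes $4(h-1)$ entries of modulus at most $\pi/(4(h-1))$. Therefore
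\[
\|\off(\hat M_1)\|_F^2\le\frac N{2h}\cdot\frac{\pi^2}{4(h-1)} .
\]
The matrix $U^\tr MU$ is the sum of the $d$ products $I\otimes\dots\otimes\hat M_1\otimes\dots\otimes I$, whose off-diagonal parts have disjoint supports. Hence $\|\off(U^\tr AU)\|_F^2=\alpha^2dN^{d-1}\|\off(\hat M_1)\|_F^2$, and Lemma~\ref{le:upper} completes the proof.
\end{proof}

The matrix $U$ does not depend on $a$ or $\alpha$. Optimizing over $\mathcal C_U$ amounts to solving $\mathcal P_{T_h,R_h}$ for the plant written in the coordinates $U^\tr x$, so the number of variables is unchanged. In the original coordinates, the Lyapunov function is a sum of terms supported on overlapping boxes.

\section{Lower Bounds for All Convex Restrictions}\label{se:lower}
We now turn to question 2). The first result shows that the order in Theorem~\ref{th:lapped} cannot be improved, even by a restriction designed for two known plants. Both proofs are in the Appendix.

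\begin{theorem}\label{th:two}
Fix $d$ and numbers $a_1,\alpha_1,a_2,\alpha_2\in[-1,1]$ such that $(a_1,\alpha_1)\ne\pm(a_2,\alpha_2)$ and $\alpha_1,\alpha_2$ are not both zero. There are constants $c,C>0$, depending only on these data, with the following property. For all $r\ge1$ and $N\ge Cr$, every convex restriction $\mathcal C$ of radius $r$ satisfies
\[
\max_{l=1,2}\ \gap(\mathcal C,\,a_lI+\alpha_lM)\ge\frac c{r^2}.
\]
\end{theorem}

The reason is that convexity along a single segment forces $(K_1-K_2)(X_2X_1^{-1})^k$ to have radius $r$ for every $k$. A wave generated by $X_2X_1^{-1}$ and started from a row of $K_1-K_2$ is thus trapped forever. For the centralized solutions, a fixed fraction of this wave escapes within time $O(r)$. Preventing that requires an error of order $1/r$ per node, which costs order $1/r^2$.

The second result shows that the gain from lapping depends on homogeneity.

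\begin{theorem}\label{th:all}
Let $r\ge2$ and $N\ge4r+4$. Every convex restriction $\mathcal C$ of radius $r$ satisfies
\[
\sup_{A\in\mathcal A}\ \gap(\mathcal C,A)\gtrsim\frac1{r\log^2r}.
\]
\end{theorem}

Suppose that a restriction is chosen from the mesh and the radius alone. By Theorems~\ref{th:separable} and~\ref{th:all}, its worst-case gap on $\mathcal A$ can improve on that of sparsity invariance by at most a factor $O(\log^2r)$. In \cite{furieri}, the limits of the method were identified among constraints given by sparsity patterns. Theorem~\ref{th:all} is a quantitative counterpart among all convex constraints on $(X,Y)$.

\section{Network Example}
Take $d=2$ and the diffusion $A=\gamma(\frac14M-I)$, with diffusivity $0<\gamma\le1$. We seek a gap of at most $\varepsilon$ on all sufficiently large meshes, and let $\varepsilon\to0$ with $\gamma$ fixed.

By Theorem~\ref{th:separable}, sparsity invariance needs radius $\Theta(1/\varepsilon)$, even with the best $T$ and $R$. By Theorem~\ref{th:lapped}, the lapped restriction has gap at most $\pi^2\gamma^2/(128h(h-1))$, so it needs only radius $O(1/\sqrt\varepsilon)$. By Theorem~\ref{th:two}, any convex restriction that reaches the target for two given diffusivities, say $\frac12$ and $1$, needs radius $\Omega(1/\sqrt\varepsilon)$. Each of these two plants has a controller of radius $O(\log(1/\varepsilon))$ that reaches the target.

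\section{Conclusions}
For fully actuated symmetric meshes, we quantified how far the cost certified by separable Lyapunov functions can be improved by other convex restrictions of $(X,Y)$. For homogeneous plants, the worst-case gap can be reduced from order $1/r$ to order $1/r^2$, and no further. A restriction that must serve all bounded symmetric coefficients on the mesh can gain at most a factor $O(\log^2r)$ in the worst case.

Three questions remain. First, we do not know whether the logarithms in Theorem~\ref{th:all} are necessary. Second, Theorem~\ref{th:lapped} uses full actuation, so the best rate for underactuated nodes, such as those in the example of \cite{furieri}, is open. Third, it would be useful to know whether conditions with slack variables \cite{ferrante,miller,fushimi} obey similar lower bounds.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
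\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{th:two}}
For $l=1,2$, let $(X_l,Y_l)\in\mathcal C$ be feasible for $a_lI+\alpha_lM$, with gain $K_l$ and $J(X_l,Y_l)-J_l^\star\le g$. If there are no such pairs, the claim is trivial. We must show that $g\ge cn/r^2$.

\emph{Step 1: a consequence of convexity.} Let $\Theta=X_2X_1^{-1}$. For $t>0$, the pair $(X_1+tX_2,Y_1+tY_2)/(1+t)$ lies in $\mathcal C$. Hence
\[
(Y_1+tY_2)(X_1+tX_2)^{-1}-K_2=(K_1-K_2)(I+t\Theta)^{-1}\in\Sparse(S_r).
\]
Expanding at $t=0$ shows that $(K_1-K_2)\Theta^k\in\Sparse(S_r)$ for all $k\ge0$. The spectrum of $\Theta$ is real, and the Cayley transform $Q=(\Theta-\im I)(\Theta+\im I)^{-1}$ is a polynomial in $\Theta$. So for every integer $p\ge1$, the complex matrix
\[
Z=(K_1-K_2)Q^p
\]
vanishes outside the pattern $S_r$.

\emph{Step 2: comparison with the centralized solutions.} Define $\Theta^\star,Q^\star,Z^\star$ in the same way from $X_l^\star$ and $K_l^\star$. Define $\tilde\Theta$ and $\tilde Q$ from the matrices $\tilde X_l$ of Lemma~\ref{le:close}. The matrices $X_l^\star$ commute, so $\Theta^\star$ is symmetric and $Q^\star$ is unitary. The matrix $\tilde X_1^{-1/2}\tilde\Theta\tilde X_1^{1/2}$ is symmetric. Hence $(\tilde\Theta+\im I)^{-1}$ and all powers of $\tilde Q$ have norm at most $\tau^{-1/2}$.

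Lemma~\ref{le:close} gives $\rank(\Theta-\tilde\Theta)\lesssim g$ and $\|\tilde\Theta-\Theta^\star\|_F^2\lesssim g$. Since $Q=I-2\im(\Theta+\im I)^{-1}$, the resolvent identity gives the same bounds for $Q-\tilde Q$ and $\tilde Q-Q^\star$. By telescoping,
\[
\rank(Q^p-\tilde Q^p)\lesssim pg,\qquad\|\tilde Q^p-(Q^\star)^p\|_F^2\lesssim p^2g .
\]
Now write
\[
Z-Z^\star=(K_1-K_2)(Q^p-\tilde Q^p)+(K_1-K_1^\star-K_2+K_2^\star)\tilde Q^p+(K_1^\star-K_2^\star)(\tilde Q^p-(Q^\star)^p).
\]
It follows that $\rho(Z-Z^\star)\lesssim p^2g$. Also $\|Z^\star\|\lesssim1$.

Cut the cycle into arcs with at least $r$ and fewer than $2r$ nodes. Group the nodes by the arc that contains their first coordinate, and declare equal or adjacent arcs to be close. Let $|j_1-k_1|$ denote the cyclic distance between first coordinates. Every far pair has $|j_1-k_1|>r$, and every pair with $|j_1-k_1|\ge4r$ is far. Lemma~\ref{le:far} gives
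\begin{equation}\label{eq:trapped}
\sum_{|j_1-k_1|\ge4r}|Z^\star_{jk}|^2\lesssim p^2g .
\end{equation}

\emph{Step 3: propagation.} The discrete Fourier transform diagonalizes $M$, with eigenvalues $\mu(\omega)=2\sum_{k=1}^d\cos\omega_k$ for $\omega\in(2\pi/N)\mathcal V$. The corresponding eigenvalues of $Z^\star$ are $f(\omega)=b(\omega)e^{\im p\varphi(\omega)}$. Here $b(\omega)$ is the eigenvalue of $K_1^\star-K_2^\star$, and
\[
\varphi=2\arctan\sqrt{\frac{1+(a_1+\alpha_1\mu)^2}{1+(a_2+\alpha_2\mu)^2}}-\pi .
\]
Both $b$ and $\varphi$ are real analytic periodic functions on $\mathbb R^d$ that do not depend on $N$.

The function $b$ is not identically zero, because $t\mapsto t+\sqrt{1+t^2}$ is injective. The function $\varphi$ is not constant. Otherwise the two polynomials in $\mu$ under the square root would be proportional. Then both $\alpha_l$ would be nonzero and the pairs of roots $(-a_l\pm\im)/\alpha_l$ would coincide, which forces $(a_1,\alpha_1)=\pm(a_2,\alpha_2)$. Consequently $\varphi'=\partial\varphi/\partial\omega_1$ is not identically zero, although it vanishes at $\omega_1=0$. By analyticity,
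\[
c_0=(2\pi)^{-d}\int_{[0,2\pi]^d}b^2\,|e^{\im\varphi'}-1|^2\,d\omega>0 .
\]

Let $\delta\in(0,1)$ and $N\ge4\pi r/\delta$. Choose an integer multiple $\eta$ of $2\pi/N$ in $[\delta/(2r),\delta/r]$, and let $p=\lceil1/\eta\rceil$. In the rest of the proof, the constants in $O(\cdot)$ depend only on the data of the theorem. Since $p\eta=1+O(\delta)$, Taylor's theorem gives, uniformly in $\omega$,
\[
|f(\omega+\eta v)-f(\omega)|=|b(\omega)|\,|e^{\im\varphi'(\omega)}-1|+O(\delta).
\]
Parseval's identity and a Riemann sum with mesh size $2\pi/N\le\delta$ now give
\[
\sum_{j,k}|Z^\star_{jk}|^2\,|e^{\im\eta(j_1-k_1)}-1|^2=\sum_\omega|f(\omega+\eta v)-f(\omega)|^2=n\,(c_0+O(\delta)).
\]
The pairs with $|j_1-k_1|<4r$ contribute at most $16\delta^2\|Z^\star\|_F^2=O(\delta^2)n$. Fix $\delta$ so small that the other pairs contribute at least $c_0n/2$. The weights are at most $4$, so the left-hand side of \eqref{eq:trapped} is at least $c_0n/8$. Since $p\le3r/\delta$, the theorem follows with $C=4\pi/\delta$.\qed

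\subsection{Proof of Theorem~\ref{th:all}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{B\arabic{lemma}}
We may assume that the supremum is finite. Fix any $g>n\sup_{A\in\mathcal A}\gap(\mathcal C,A)$, and let $\mathcal L$ be the real linear span of $\mathcal C$. The idea is to find a pair in $\mathcal L$ that transmits signals along many paths of length greater than $r$, which sparsity forbids. Random signs prevent the approximation errors from adding up coherently along a path. We need three lemmas.

\begin{lemma}\label{le:span}
Let $\mathcal I,\mathcal J\subset\mathcal V$ be nonempty sets at distance greater than $r$ from each other. For every $(X,Y)\in\mathcal L$, the space
\[
\mathcal N(X,Y)=\{x:\ Xx\text{ is supported on }\mathcal J,\ (Yx)_{\mathcal I}=0\}
\]
has dimension at least $|\mathcal J|$.
\end{lemma}
\begin{proof}
The space is the kernel of a matrix with $n$ columns that depends linearly on $(X,Y)$. If $(X,Y)\in\mathcal C$, the kernel contains $X^{-1}e_j$ for all $j\in\mathcal J$, so all minors of order $n-|\mathcal J|+1$ vanish. For a linear combination of finitely many elements of $\mathcal C$, these minors are homogeneous polynomials in the coefficients. They vanish on the simplex, by convexity, and hence identically.
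\end{proof}

A \emph{pairing} is a partition of $\mathcal V$ into cells, each of which is a single node or two neighbours.

\begin{lemma}\label{le:approx}
Let $V$ be symmetric and block-diagonal with respect to a pairing, with $\|V\|\le1$. Let $\beta\in\{0,1\}$, and let $k\ge1$ be an integer. Then $\mathcal L$ contains a pair
\[
(V+F+L+Z,\ \ \beta I+F'+L')
\]
such that $F$ vanishes on the diagonal blocks of the pairing, and
\[
\|F\|_F^2+\|F'\|_F^2\lesssim g,\qquad\rank L+\rank L'\lesssim kg,\qquad\|Z\|\le2^{-k}.
\]
\end{lemma}
\begin{proof}
The matrix $P_V=(7I+V)/8$ has its spectrum in $[\frac34,1]$. So $A=(P_V^{-2}-I)^{1/2}$ is block-diagonal with norm less than $1$, and $\pm A\in\mathcal A$. The centralized pairs $(X^\star,Y^\star)$ of $A$ and $-A$ add up to $(P_V,-I)$. Furthermore,
\[
(V,0)=8(P_V,-I)-8(P_0,-I),\qquad(0,I)=7(P_I,-I)-8(P_0,-I).
\]
Thus $(V,\beta I)$ is a combination of at most eight centralized pairs, with coefficients of modulus at most $8$. Replace each of them by an element of $\mathcal C$ that is feasible for its plant and has $J-J^\star\le g$. By Lemma~\ref{le:close}, we obtain $(X,Y)\in\mathcal L$ with
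\begin{equation}\label{eq:once}
\rho(X-V)+\rho(Y-\beta I)\lesssim g .
\end{equation}

We remove the errors on the diagonal blocks by iteration. Let $V_0=V$, $\beta_0=\beta$, and $\beta_t=0$ for $t\ge1$. Suppose that $V_t$ is symmetric and block-diagonal, with $\|V_t\|\le2^{-t}$. Applying \eqref{eq:once} to $(2^tV_t,\beta_tI)$ and dividing by $2^t$, we find
\[
(V_t+F_t+L_t,\ \beta_tI+F_t'+L_t')\in\mathcal L,
\]
where $F_t$ is symmetric, $\|F_t\|_F^2+\|F_t'\|_F^2\lesssim4^{-t}g$, and $\rank L_t+\rank L_t'\lesssim g$.

Split $F_t=O_t+B_t-V_{t+1}$. Here $O_t$ is the part outside the diagonal blocks, $B_t$ consists of the diagonal blocks of norm greater than $2^{-t-1}$, and $-V_{t+1}$ consists of the other diagonal blocks. Then $\|V_{t+1}\|\le2^{-t-1}$ and $\rank B_t\le2\cdot4^{t+1}\|F_t\|_F^2\lesssim g$. Summing the pairs over $0\le t<k$ proves the lemma, with
\[
F=\sum_tO_t,\quad L=\sum_t(L_t+B_t),\quad Z=-V_k,\quad F'=\sum_tF_t',\quad L'=\sum_tL_t'.\qedhere
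\]
\end{proof}

The next lemma uses the dyadic decomposition familiar from the Rademacher--Menshov inequality.

\begin{lemma}\label{le:path}
Let $\ell=2^m\ge2$ and $\kappa=2m+2$. The adjacency matrix of the path on $\ell$ nodes has an inverse $G$, and $|G_{1\ell}|=1$. There is a factorization $G=\Phi\Psi$ in which all rows of $\Phi$ and all columns of $\Psi$ have squared norm at most $\kappa$, the first row of $\Phi$ has norm $1$, and the last column of $\Psi$ has norm $\sqrt2$.
\end{lemma}
\begin{proof}
Direct multiplication shows that $G=G^++(G^+)^\tr$, where $G^+_{jk}=(-1)^{(j+1)/2}(-1)^{k/2}$ if $j<k$, $j$ is odd and $k$ is even, and $G^+_{jk}=0$ otherwise. We have
\[
\mathbf 1[j<k]=\sum_{H}\mathbf 1[j\text{ is in the left half of }H]\ \mathbf 1[k\text{ is in the right half of }H],
\]
where $H$ ranges over the dyadic intervals in $\{1,\dots,\ell\}$ of length at least $2$. Each index lies in $m$ of these intervals. This factors $G^+$, and hence gives $G=\Phi'\Psi'$, where the rows of $\Phi'$ and the columns of $\Psi'$ have squared norm at most $2m$.

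Set the first row of $\Phi'$ and the last column of $\Psi'$ to zero. Let $q$ be the last column of $G$ with its first entry set to zero. Then the following factors have the required properties:
\[
\Phi=\begin{bmatrix}e_1&q&\Phi'\end{bmatrix},\qquad\Psi=\begin{bmatrix}e_1^\tr G\\ e_\ell^\tr\\ \Psi'\end{bmatrix}.\qedhere
\]
\end{proof}

We can now prove the theorem.

\emph{Step 1: the paths.} Let $\ell$ be a power of two with $r+2\le\ell\le2r+2$. On every line of the mesh in direction $v$, take the paths with first coordinates $2\ell t+1,\dots,2\ell t+\ell$, for $0\le t<\lfloor N/(2\ell)\rfloor$. Let $\mathcal I$ be the set of their first nodes, and $\mathcal J$ the set of their last nodes. These sets are at distance at least $\ell-1>r$, and $|\mathcal J|\ge n/(4\ell)$.

Let $V$ be the direct sum of the adjacency matrices of the paths and of the identity on the remaining nodes. Write $V=V^{(1)}+V^{(2)}$, where $V^{(2)}$ contains the second, fourth, and all further even-numbered edges of each path. Each $V^{(l)}$ has norm at most $1$. It is block-diagonal for the pairing formed by its edges and the remaining single nodes.

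Taking direct sums in Lemma~\ref{le:path}, with factors $1$ on the nodes outside the paths, gives $V^{-1}=\Phi\Psi$. The rows of $\Phi$ and the columns of $\Psi$ have squared norm at most $\kappa$, and $\|\Phi\|,\|\Psi\|\le\sqrt{\ell\kappa}$. For every $y$, and every $b$ supported on $\mathcal J$,
\begin{equation}\label{eq:ends}
\|(\Phi y)_{\mathcal I}\|\le\|y\|,\qquad\|\Psi b\|=\sqrt2\,\|b\|,\qquad\|(V^{-1}b)_{\mathcal I}\|=\|b\| .
\end{equation}

\emph{Step 2: random signs.} Let $k=\lceil\log_2(20\ell\kappa)\rceil$, and let $D$ be a diagonal matrix of independent uniform signs. Apply Lemma~\ref{le:approx} to $DV^{(1)}D$ with $\beta=1$, and to $DV^{(2)}D$ with $\beta=0$. We fix one output of the lemma for each possible input. The resulting errors $F^{(l)}$ and $F'^{(l)}$ then depend on $D$ only through $DV^{(l)}D$. Adding the two pairs and conjugating by $D$, we obtain
\[
\hat X=V+F+L+Z,\qquad\hat Y=I+F'+L',\qquad(D\hat XD,D\hat YD)\in\mathcal L,
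\]
where $F=\sum_lDF^{(l)}D$ and $F'=\sum_lDF'^{(l)}D$. Also $\rank L+\rank L'\lesssim kg$, and $\|\Psi Z\Phi\|\le2^{1-k}\ell\kappa\le\frac1{10}$.

Condition on $DV^{(l)}D$. This fixes the product of the two signs in each two-node cell of the $l$-th pairing, and nothing else. So $D=D_0\sum_c\varepsilon_c\Pi_c$, where $D_0$ is a fixed sign matrix, $\Pi_c$ is the coordinate projection onto the cell $c$, and the $\varepsilon_c$ are independent uniform signs. Since $F^{(l)}$ is now fixed and vanishes on the diagonal blocks,
\[
\Psi DF^{(l)}D\Phi=\sum_{c\ne c'}\varepsilon_c\varepsilon_{c'}\,\Psi\Pi_cD_0F^{(l)}D_0\Pi_{c'}\Phi .
\]
The products $\varepsilon_c\varepsilon_{c'}$ are orthonormal over unordered pairs of cells, and $\|\Psi\Pi_c\|^2,\|\Pi_c\Phi\|^2\le2\kappa$. Hence the conditional expectation of $\|\Psi DF^{(l)}D\Phi\|_F^2$ is at most $8\kappa^2\|F^{(l)}\|_F^2$. In the same way, that of $\|DF'^{(l)}D\Phi\|_F^2=\|F'^{(l)}D\Phi\|_F^2$ is at most $2\kappa\|F'^{(l)}\|_F^2$. We can therefore fix $D$ so that
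\[
\|\Psi F\Phi\|_F^2+\|F'\Phi\|_F^2\lesssim\kappa^2g .
\]
Discarding the right singular vectors of these two matrices with singular value above $\frac1{10}$, we find a subspace $\mathcal Y$ of codimension $\lesssim\kappa^2g$ such that
\begin{equation}\label{eq:good}
\|\Psi(F+Z)\Phi y\|\le\tfrac15\|y\|,\qquad\|F'\Phi y\|\le\tfrac1{10}\|y\|\qquad\text{for all }y\in\mathcal Y .
\end{equation}

\emph{Step 3: counting dimensions.} Conjugation by $D$ does not change the dimension in Lemma~\ref{le:span}. So the space $\mathcal N_0=\mathcal N(\hat X,\hat Y)\cap\ker L\cap\ker L'$ has dimension at least $|\mathcal J|-\rank L-\rank L'$.

Let $x\in\mathcal N_0$ and $y=\Psi Vx$, so that $x=\Phi y$. We claim that $y\in\mathcal Y$ implies $x=0$. The vector $b=(V+F+Z)x$ is supported on $\mathcal J$, and
\[
y=\Psi b-y',\qquad\text{where }y'=\Psi(F+Z)\Phi y .
\]
If $y\in\mathcal Y$, then \eqref{eq:ends} and \eqref{eq:good} give $\|y\|\le\sqrt2\|b\|+\frac15\|y\|$, so $\|y\|\le2\|b\|$. On the other hand,
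\[
0=(x+F'x)_{\mathcal I}=(V^{-1}b)_{\mathcal I}-(\Phi y')_{\mathcal I}+(F'\Phi y)_{\mathcal I},
\]
so $\|b\|\le\frac3{10}\|y\|$. Together these force $y=0$, and hence $x=0$.

The claim shows that $\dim\mathcal N_0$ is at most the codimension of $\mathcal Y$. Therefore
\[
\frac n{4\ell}\le|\mathcal J|\lesssim(k+\kappa^2)\,g\lesssim g\log^2r .
\]
Since $\ell\le3r$, and $g/n$ is an arbitrary number above the supremum, the theorem follows.\qed

\begin{thebibliography}{99}
\bibitem{bamieh} B.~Bamieh, F.~Paganini, and M.~A. Dahleh, ``Distributed control of spatially invariant systems,'' \emph{IEEE Trans. Autom. Control}, vol.~47, 2002.
\bibitem{motee} N.~Motee and Q.~Sun, ``Sparsity and spatial localization measures for spatially distributed systems,'' arXiv:1402.4148.
\bibitem{shin} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu, ``Near-optimal distributed linear-quadratic regulator for networked systems,'' arXiv:2204.05551.
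\bibitem{lofberg} J.~L\"ofberg, ``Static output-feedback stabilization is NP-hard,'' arXiv:2609.16886.
\bibitem{ahmadi} A.~A. Ahmadi, A.~Chaudhry, I.~Narang, and Y.~Tang, ``Complexity of output feedback stabilization,'' arXiv:2609.20636.
\bibitem{geromel} J.~C. Geromel, J.~Bernussou, and P.~L.~D. Peres, ``Decentralized control through parameter space optimization,'' \emph{Automatica}, vol.~30, 1994.
\bibitem{zheng} Y.~Zheng, M.~Kamgarpour, A.~Sootla, and A.~Papachristodoulou, ``Distributed design for decentralized control using chordal decomposition and ADMM,'' arXiv:1709.00695.
\bibitem{furieri} L.~Furieri, Y.~Zheng, A.~Papachristodoulou, and M.~Kamgarpour, ``On separable quadratic Lyapunov functions for convex design of distributed controllers,'' in \emph{Proc. European Control Conference}, 2019, pp.~42--49; arXiv:1903.04096.
\bibitem{furieri2} L.~Furieri, Y.~Zheng, A.~Papachristodoulou, and M.~Kamgarpour, ``Sparsity invariance for convex design of distributed controllers,'' arXiv:1906.06777.
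\bibitem{ferrante} F.~Ferrante, F.~Dabbene, and C.~Ravazzi, ``On the design of structured stabilizers for LTI systems,'' \emph{IEEE Control Syst. Lett.}, vol.~4, 2020.
\bibitem{miller} J.~Miller, J.~Eising, F.~D\"orfler, and R.~S. Smith, ``Data-driven structured robust control of linear systems,'' arXiv:2411.11542.
\bibitem{fushimi} S.~Fushimi, Y.~Watanabe, and K.~Sakurama, ``Design of distributed controller for discrete-time systems via the integration of extended LMI and clique-wise decomposition,'' arXiv:2409.07666.
\bibitem{lee} D.~Lee, ``When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification,'' arXiv:2612.42821.
\bibitem{boyd} S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\bibitem{trefethen} L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
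\bibitem{malvar} H.~S. Malvar, ``Lapped transforms for efficient transform/subband coding,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~38, 1990.
\bibitem{coifman} R.~R. Coifman and Y.~Meyer, ``Remarques sur l'analyse de Fourier \`a fen\^etre,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol.~312, 1991.
\bibitem{berg} I.~D. Berg, ``On approximation of normal operators by weighted shifts,'' \emph{Michigan Math. J.}, vol.~21, 1975.
\bibitem{crusius} C.~A.~R. Crusius and A.~Trofino, ``Sufficient LMI conditions for output feedback control problems,'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.
\end{thebibliography}

\end{document}
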